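# Asymptotically Optimal Multi-Level Checkpointing with Local Recovery for Large Stream Processing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-level checkpointing has been proposed to keep stream processing efficient at Exascale, but if every failure rolls back the whole topology then utilization still vanishes as the system grows. We determine what is attainable when operators recover locally from durable channels of capacity $B$. Our model has discrete time, identical operator instances that are neither replicated nor migrated, and nested failure domains that fail independently at constant rates.

For pipelines of all-to-all shuffles, with each stage spread evenly over $w_l$ domains of level $l$, we find the optimal utilization in the limit where $B\to\infty$ and every $\ln w_l$ is of order $B$. The optimum is over all adaptive, randomized and centrally coordinated policies. It is positive and independent of the depth of the pipeline. It equals the value of a variational problem for one instance, in which the buffer is divided among the failure levels. We obtain the corresponding limit for every layered topology with $e^{o(B)}$ instances per rack and spectral radius $e^{\Theta(B)}$. For rare failures we bound the one-instance value in closed form. The bounds agree to first order when the resulting checkpoint intervals divide one another.

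**Index Terms:** Fault tolerance, multi-level checkpoint, stream processing, back-pressure, optimization.

## 1 Introduction

A large stream processing system fails at many scales. A process crash affects one operator instance, a machine failure affects several, and the loss of a rack affects many. Multi-level checkpointing provides a checkpoint type for each scale, so that frequent minor failures can be repaired cheaply.

Jayasekara, Harwood and Karunasekera [1] brought this approach to stream processing. They measure a system by its *utilization*, the long-run fraction of time spent on useful work. They optimize a global scheme that draws a checkpoint level at random once per interval. In that scheme every failure rolls back every operator. Their two-level utilization therefore carries a factor $e^{-\delta\Lambda(n-1)}$, where $n$ is the depth, $\delta$ is the message delay and $\Lambda$ is the failure rate of the whole system. This leaves open the question that motivates the scheme: how much utilization can multi-level checkpointing retain as the system grows?

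The alternative to global rollback is to retain messages in the channels and roll back only the failed instances. Bounded channels still couple the instances, because a recovering instance eventually starves its consumers and blocks its producers. A stage then advances at the pace of its least fortunate member. Here the failure levels differ in a second way, besides cost and rate. There are many more processes than racks, so the worst process history in a stage is far more extreme than the worst rack history. A policy tuned to the average loss of an instance ignores this.

### 1.1 Our contribution

We solve this problem asymptotically in the model of Section 2. Suppose each stage of a shuffle pipeline uses $b_L$ racks, and $b_l$ domains of level $l$ inside each of its domains of level $l+1$. Let the channel capacity $B$ tend to infinity, with the logarithms of the numbers of instances and of racks per stage both of order $B$. Theorem 1 shows that the optimal utilization is

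$$
U^*=\sup\Big\{\mathcal U(\tau):\ 0<\tau_1\le\dots\le\tau_L,\ \ 2\sum_{l=1}^L\tau_l\ln b_l\le B\Big\}+o(1),
$$

uniformly in the depth. Here $\mathcal U(\tau)$ is the best rate of one isolated instance when losses at level $l$ are penalized exponentially on the scale $\tau_l$. In effect, level $l$ receives a share $2\tau_l\ln b_l$ of the buffer.

This value is attained asymptotically by a deterministic policy in which each instance chooses checkpoints from its own failure history. The main work is to prove that a controller observing the whole system can do no better.

Section 2 gives the model and Section 3 treats a single instance. Section 4 constructs the policy, and Section 5 proves the matching upper bound. Section 6 covers general layered topologies with small racks. Section 7 derives checkpoint intervals for rare failures. Related work and concluding remarks are in Sections 8 and 9.

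## 2 Checkpointing with Local Recovery

**Failures.** Time is divided into ticks. The hardware consists of nested *domains* of levels $1,\dots,L$, and we call the level-$L$ domains *racks*. In every tick, each level-$l$ domain fails with probability $\lambda_l\in(0,1)$, independently across domains and ticks. Thus $\lambda_l$ refers to one domain, whereas in [1] it refers to the whole system. Each operator instance is pinned to a level-1 domain and is affected by the $L$ domains that contain it.

**Instances.** The *position* $z$ of an instance is the amount of the stream reflected in its state. It starts at 0, with a level-$L$ checkpoint. In each tick the instance takes one action: process one unit, idle, write a checkpoint of some level, or reset. A level-$l$ checkpoint needs $c_l$ consecutive failure-free ticks of writing, where $1\le c_1<\dots<c_L$.

Suppose the highest level at which the instance fails in a tick is $l$. Its action then has no effect. It returns to its latest checkpoint of level at least $l$ and discards all later ones. If that checkpoint has level $j$, the instance must restart for $r_j$ consecutive failure-free ticks before continuing, where $0\le r_1\le\dots\le r_L$. Failures during a restart follow the same rule. A *reset*, which is always available, makes the instance treat the tick as a level-$L$ failure.

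The state just after a level-$L$ failure is called the *restart state*. The *durable position* $x$ is the position of the latest level-$L$ checkpoint. The *high-water mark* $y$ is the largest position reached so far. Hence $x\le z\le y$.

**Topology.** The instances form a connected DAG with stages $1,\dots,n$, where $n\ge2$ and every channel goes from one stage to the next. We call such a topology *layered*. Channels survive failures and can replay their contents. With message delay $\delta\ge1$ and capacity $B$, each channel $v\to v'$ imposes

$$
y_{v'}(t)\le y_v(t-\delta),\qquad y_v(t)\le y_{v'}(t-\delta)+B, \tag{1}
$$

where $y(t)=0$ for $t\le0$. The first constraint is data dependence and the second is back-pressure.

**Utilization.** A *policy* chooses the actions of all instances in each tick, subject to (1). It may use the entire earlier history of the system and independent randomness. Its utilization is

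$$
U=\liminf_{t\to\infty}\frac1t\,\mathbb E\Big[\min_v y_v(t)\Big],
$$

and $U^*$ is the supremum over policies. The parameters $L,\lambda_l,c_l,r_l,\delta$ are fixed until Section 7, and constants may depend on them.

## 3 $L$-level Utilization Model for a Single Instance

In this section we remove the channels and define the function $\mathcal U$.

### 3.1 Including a tolerance for each level

A *frame* is a run of $F$ ticks beginning in the restart state. Let $\omega_l\in\{0,1\}^F$ record the failures of the instance's level-$l$ domain. A *rule* $\pi$ chooses each action as a deterministic function of the earlier entries of $\omega=(\omega_1,\dots,\omega_L)$. Its *yield* $Y^\pi(\omega)\in\{0,\dots,F\}$ is the increase in $x$ over the frame.

A *tolerance vector* is a vector $\tau$ with $0<\tau_1\le\dots\le\tau_L$. For a function $Y$ of $\omega$, put

$$
\mathsf C_lY=-\tau_l\ln\mathbb E_{\omega_l}\,e^{-Y/\tau_l},\qquad
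\mathsf CY=\mathsf C_L\cdots\mathsf C_1Y,\qquad
\Psi_F(\tau)=\max_\pi\mathsf CY^\pi. \tag{2}
$$

Each $\mathsf C_l$ averages over one level while the others are held fixed. It is close to the mean for large $\tau_l$ and to the minimum for small $\tau_l$. We write $\mathsf C^\tau$ when the vector needs to be shown.

**Lemma 1.**

(a) *$\mathsf CY$ is nondecreasing in $Y$ and in each $\tau_l$, and $\mathsf C$ commutes with adding constants. If $Y\ge0$ and $\theta\ge1$, then $\mathsf C^{\theta\tau}Y\le\theta\,\mathsf C^\tau Y$.*

(b) *If $Y$ and $Y'$ depend on disjoint sets of ticks, then $\mathsf C(Y+Y')=\mathsf CY+\mathsf CY'$.*

(c) *Split the ticks into an early and a late part. Let $\mathsf C^{\rm early}$ and $\mathsf C^{\rm late}$ average over the respective part only. Then $\mathsf CY\le\mathsf C^{\rm early}\mathsf C^{\rm late}Y$.*

*Proof.* The quantity $e^{-\mathsf C_lY}$ is the power mean of $e^{-Y}$ with exponent $1/\tau_l$. Monotonicity of power means and the identity $\mathsf C^{\theta\tau}Y=\theta\,\mathsf C^\tau(Y/\theta)$ give (a). Independence, applied one level at a time, gives (b).

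For (c), write $\mathsf C_l=\mathsf C_l^{\rm early}\mathsf C_l^{\rm late}$. For $i<j$ we have $1/\tau_i\ge1/\tau_j$, so Minkowski's integral inequality gives $\mathsf C_j^{\rm late}\mathsf C_i^{\rm early}\le\mathsf C_i^{\rm early}\mathsf C_j^{\rm late}$. Repeating this exchange moves all the late operators to the inside. ∎

### 3.2 With an unbounded workload

**Lemma 2.** *The limit $\mathcal U(\tau)=\lim_{F\to\infty}\Psi_F(\tau)/F$ exists, lies in $(0,1]$, and is nondecreasing in each $\tau_l$. For all $F$ and all $\theta\ge1$,*

$$
\Psi_F(\tau)\le(F+1)\,\mathcal U(\tau)\le\Psi_F(\tau)+\tau_L\ln(1/\lambda_L), \tag{3}
$$

$$
\mathcal U(\theta\tau)\le\theta\,\mathcal U(\tau). \tag{4}
$$

*Proof.* Two rules can be joined by one reset tick, so $\Psi_{F+F'+1}\ge\Psi_F+\Psi_{F'}$ by Lemma 1(b). By Fekete's lemma the limit exists and equals $\sup_F\Psi_F/(F+1)$. It is positive, because for $F=r_L+1+c_L$ some rule has yield 1 with positive probability. Monotonicity and (4) follow from Lemma 1(a).

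For the second inequality in (3), let $Y$ be the yield of a rule on $m(F+1)$ ticks. Let $\tilde Y$ be its yield when a rack failure is imposed at every multiple of $F+1$. Keeping only those $\omega_L$ in the outermost expectation gives

$$
\mathsf CY\le\mathsf C\tilde Y+m\tau_L\ln(1/\lambda_L).
$$

Now $\tilde Y$ is the total yield of $m$ frames, each run by a rule determined by earlier ticks. Applying Lemma 1(c) from the last frame to the first gives $\mathsf C\tilde Y\le m\Psi_F$. Divide by $m$ and let $m\to\infty$. ∎

By (3), a finite optimization determines $\mathcal U(\tau)$ to any prescribed accuracy.

## 4 $L$-level Checkpointing for Stream Processing

A set of instances is *regular*, with *branching* $(b_1,\dots,b_L)$, if:

- it meets $b_L$ racks;
- for $l<L$, it meets $b_l$ level-$l$ domains inside each level-$(l+1)$ domain that it meets;
- it has at most one instance in each level-1 domain.

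Such a set meets $w_l=b_l\cdots b_L$ domains of level $l$. In a *shuffle pipeline*, every stage is regular with the same branching, and every instance has a channel to every instance of the next stage. Different stages may share domains.

For $\alpha_1\ge\dots\ge\alpha_L>0$, with $\alpha_{L+1}=0$, define

$$
\mathcal V(\alpha)=\sup\Big\{\mathcal U(\tau):\ \tau\text{ is a tolerance vector},\ \sum_{l=1}^L\tau_l(\alpha_l-\alpha_{l+1})\le1\Big\}. \tag{5}
$$

**Theorem 1.** *For every $0<\alpha_-<\alpha_+$ and $\epsilon>0$ there is a $B_0$ with the following property. Consider a shuffle pipeline of any depth $n\ge2$ with $B\ge B_0$, and suppose that $\alpha_l:=2\ln w_l/B$ lies in $[\alpha_-,\alpha_+]$ for every $l$. Then*

$$
|U^*-\mathcal V(\alpha)|\le\epsilon .
$$

*Utilization at least $\mathcal V(\alpha)-\epsilon$ is attained by a frame policy, as defined in Section 4.2.*

For this $\alpha$, the constraint in (5) reads $2\sum_l\tau_l\ln b_l\le B$. We prove the lower bound in this section.

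### 4.1 Including shared failure domains

We first bound the progress of the slowest instance of a stage.

**Lemma 3.** *Let $S$ be a function of $\omega$. For each instance $v$ of a regular set, let $S_v$ be its value on the failures of $v$. Then*

$$
\mathbb E\exp\Big(-\frac{\min_vS_v}{\tau_L}\Big)\le\exp\Big(\frac{\sum_l\tau_l\ln b_l-\mathsf CS}{\tau_L}\Big).
$$

*Proof.* For a domain $D$ that the set meets, let $S_D=\min_{v\in D}S_v$. We show by induction that, when $D$ has level $l$,

$$
\mathbb E\big[e^{-S_D/\tau_l}\mid\omega_{l+1},\dots,\omega_L\big]\le\exp\Big(\frac{\sum_{j<l}\tau_j\ln b_j-\mathsf C_l\cdots\mathsf C_1S}{\tau_l}\Big).
$$

The conditioning is on the domains above $D$. For $l=1$ this is the definition of $\mathsf C_1$.

To pass to the parent of $D$, bound the maximum of $e^{-S_D/\tau_l}$ over its $b_l$ children by their sum. This adds $\tau_l\ln b_l$ to the numerator. Jensen's inequality for the concave power $\tau_l/\tau_{l+1}$ then replaces the denominator $\tau_l$ by $\tau_{l+1}$ on both sides. Averaging over $\omega_{l+1}$ completes the step. A final sum over the $b_L$ racks proves the lemma. ∎

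### 4.2 Including back-pressure and message delay

The *frame policy* of a rule $\pi$ divides time into cycles, each consisting of $\delta$ reset ticks followed by one frame. Let $x_v^i$ be the durable position of $v$ after cycle $i$. The *cap* of $v$ in cycle $i$ is the minimum of $x_{v'}^{i-1}$ over its producers $v'$ and of $x_{v'}^{i-1}+B$ over its consumers $v'$.

In each frame the instance follows $\pi$, except that it idles instead of processing when it is at its cap. Caps never decrease and are based on values at least $\delta$ ticks old, so (1) holds. A channel never needs to retain more than $B$ units, including those kept for replay.

Let $Y_{v,i}$ be the value of $Y^\pi$ on the failures of $v$ in frame $i$. The cap does not change the timing of checkpoints or restarts. Therefore

$$
x_v^i=\min\Big\{x_v^{i-1}+Y_{v,i},\ \ \min_{v'\to v}x_{v'}^{i-1},\ \ \min_{v\to v'}x_{v'}^{i-1}+B\Big\}. \tag{6}
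$$

**Proposition 4.** *In a shuffle pipeline, suppose $2\sum_l\tau_l\ln b_l+2F\le B$ and let $\pi$ attain $\Psi_F(\tau)$. Then its frame policy has*

$$
U\ge\mathcal U(\tau)-\frac{\delta+\tau_L\ln(3/\lambda_L)}{F}. \tag{7}
$$

*Proof.* Unrolling (6) expresses $\min_vx_v^m$ as the minimum weight of a path with $m$ steps. At step $i$ a path either stays at an instance $v$, with weight $Y_{v,i}$, or hops to an adjacent stage. A downstream hop has weight 0 and an upstream hop has weight $B$. Among $h$ hops, at least $(h-n)/2$ go upstream.

Fix the sequence of stages visited, for which there are at most $n3^m$ choices. If it has $h$ hops, it has $h+1$ sojourns, possibly empty, containing $m-h$ frames in total. For a sojourn of $j$ frames, let $S^{\min}$ be the least total yield of an instance of that stage. Lemmas 1(b) and 3 give

$$
\mathbb E\,e^{-S^{\min}/\tau_L}\le e^{(B/2-F-j\Psi_F)/\tau_L}.
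$$

Different sojourns use disjoint ticks, so their minima are independent. Let $W$ be the least weight of a path with the given stage sequence. Since $\Psi_F\le F$,

$$
\tau_L\ln\mathbb E\,e^{-W/\tau_L}\le(h+1)\Big(\frac B2-F\Big)-(m-h)\Psi_F-\frac{(h-n)B}2\le\frac{(n+1)B}2-m\Psi_F .
$$

Summing over stage sequences and applying Jensen's inequality gives

$$
\mathbb E\min_vx_v^m\ge m(\Psi_F-\tau_L\ln3)-\frac{(n+1)B}2-\tau_L\ln n.
$$

Hence $U\ge(\Psi_F-\tau_L\ln3)/(F+\delta)$, and (3) gives (7). ∎

To obtain the lower bound of Theorem 1, let $\tau$ be feasible in (5). Then $\tau_L\le1/\alpha_-$. Apply Proposition 4 with $F=\lceil\sqrt B\rceil$ to the vector $(1-2F/B)\tau$. By (4), the utilization is at least $\mathcal U(\tau)-O(B^{-1/2})$, uniformly in $\tau$ and in the pipeline.

## 5 Comparison to Arbitrary Policies

We now prove the upper bound. A general policy couples the instances, so their progress is not independent even when they share no domain. We follow a shrinking regular set of slow instances. Lemma 5 limits what coordination can achieve in one frame, and Lemma 6 extracts a slow subset. Lemma 7 repeats this until some instance has fallen far enough behind to offset the buffer.

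### 5.1 Including coordination between instances

Suppose all instances of a regular set begin a frame in the restart state and obtain yields $Y_v$. We define an empirical version of (2). For the level-1 domain $D$ of $v$, set $\hat Y_D=Y_v$. For a domain $D$ of level $l+1$, set

$$
\hat Y_D=-\tau_l\ln\Big(\frac1{b_l}\sum_{D'}e^{-\hat Y_{D'}/\tau_l}\Big), \tag{8}
$$

where $D'$ ranges over its children in the set. We treat the whole set as a domain of level $L+1$ and write $\hat Y$ for its value. All these values lie in $[0,F]$.

**Lemma 5.** *Fix $F$ and $0<\tau_-\le\tau_+$. There is a $b_0$ with the following property. Let $\tau$ be a tolerance vector in $[\tau_-,\tau_+]^L$ and let $b_L\ge b_0$. For each $l<L$, suppose that either $b_l\ge b_0$, or $b_l=1$ and $\tau_l=\tau_{l+1}$. Then every policy satisfies*

$$
\mathbb E\hat Y\le\Psi_F(\tau)+1,
$$

*conditionally on the history before the frame.*

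*Proof.* If $b_l=1$, merge levels $l$ and $l+1$ into one level with noise $(\omega_l,\omega_{l+1})$. Because their tolerances agree, this changes neither (2) nor (8). It thus suffices to prove the following statement, which is general enough for induction.

A *game* with $K$ levels has horizon $F$, a finite action set, and a payoff $Y(a,\omega_1,\dots,\omega_K)\in[0,F]$, where $a$ is the action sequence. The noise of each level is i.i.d. over ticks and has a finite alphabet. The *value* $\mathrm{val}$ is the maximum of $\mathsf C_K\cdots\mathsf C_1Y$ over rules.

Let the leaves of a regular tree play this game, each node other than the root having its own independent noise. The leaves may choose actions in any way, provided that the noise of each tick is independent of the past and of that tick's actions. We claim that for each $\zeta>0$,

$$
\mathbb E\hat Y\le\mathrm{val}+\zeta \tag{9}
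$$

once all branching numbers exceed a threshold. The threshold depends only on $\zeta,K,F,\tau_\pm$ and the sizes of the action set and alphabets.

For $K=0$ there is one player and no noise, so (9) is immediate. For $K\ge1$ we replace each group of sibling leaves by a single player.

*The reduced game.* A *private history* consists of a leaf's earlier actions and level-1 noise. Fix an integer $M$. An action of the new player at tick $t$ is a kernel $\kappa_t$, which assigns to each private history a distribution on the old actions. Its probabilities must be multiples of $1/M$. A sequence $\kappa$ of kernels, combined with fresh level-1 noise, defines a law $P^\kappa$ of $(a,\omega_1)$. The new payoff is

$$
Y'(\kappa,\omega_2,\dots,\omega_K)=-\tau_1\ln\int e^{-Y/\tau_1}\,dP^\kappa .
$$

This is a game with $K-1$ levels.

*Its value is at most $\mathrm{val}$.* Take any rule of the reduced game, and sample its kernels using an independent random seed $R$. Each value of $R$ gives a rule of the original game, with payoff $Y^R$, and

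$$
e^{-Y'/\tau_1}=\mathbb E_R\,e^{-\mathsf C_1Y^R/\tau_1}.
$$

The map $f\mapsto\exp\big(-\mathsf C_K\cdots\mathsf C_2(-\tau_1\ln f)/\tau_1\big)$ is a composition of power means with exponents $\tau_1/\tau_l\le1$. Each is nondecreasing and concave, so the map is concave. Jensen's inequality gives

$$
e^{-\mathsf C_K\cdots\mathsf C_2Y'/\tau_1}\ge\mathbb E_R\,e^{-\mathsf C_K\cdots\mathsf C_1Y^R/\tau_1}\ge e^{-\mathrm{val}/\tau_1}.
$$

*It approximates the original population.* Consider a group $D$ of $b$ sibling leaves. At tick $t$, take the empirical distribution of the actions among the leaves with each private history, choosing arbitrarily for histories that do not occur. Round these distributions to obtain $\kappa_t$. This kernel is known before the noise of tick $t$, so the groups are admissible players of the reduced game.

Let $m_t$ be the empirical distribution of private histories after tick $t$. Given the past and the current actions, the mean of $m_t$ is obtained from $m_{t-1}$ by applying the unrounded kernel and the noise law. Each entry has conditional variance at most $1/b$. Applying a kernel does not increase $\ell^1$ distance, so summing the errors over ticks gives

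$$
\mathbb E\|m_F-P^\kappa\|_1=O(b^{-1/2}+1/M).
$$

The implied constant does not depend on $b$ or $M$. Since $e^{-F/\tau_-}\le e^{-Y/\tau_1}\le1$, a bound of the same form holds for $\mathbb E|\hat Y_D-Y'(\kappa,\omega_2,\dots,\omega_K)|$.

Each partial derivative of (8) lies between 0 and $e^{F/\tau_-}/b_l$. Replacing every group's value by its payoff $Y'$ therefore changes $\mathbb E\hat Y$ by $O(b^{-1/2}+1/M)$. Choose $M$, and a threshold for $b$, so that this is at most $\zeta/2$. Then apply the induction hypothesis to the reduced game with $\zeta/2$. ∎

### 5.2 Selecting slow instances in one frame

**Lemma 6.** *Let $\tau_L\le\tau_+$. For any yields on a regular set, there is a regular subset, with branching $b'_l\le b_l$, whose instances have a common yield $Y_*$ satisfying*

$$
Y_*+\sum_l\tau_l\ln\frac{b_l}{b'_l}\le\hat Y+L+1+\tau_+L^2\ln(F+1).
$$

*Proof.* We give each level-$l$ domain a *signature* $(j_1,\dots,j_l)\in\{0,\dots,F\}^l$, working upwards. At level 1 the signature is the yield.

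For a domain $D$ of level $l+1$, group its children by signature and select the class that contributes most to the sum in (8). The signature of $D$ is that of the selected class, followed by $j_{l+1}=\lceil\hat Y_D\rceil$.

There are at most $(F+1)^L$ classes, and each member of the selected class contributes at most $e^{-(j_l-1)/\tau_l}$. The class therefore has at least

$$
b'_l=\Big\lceil b_l\,(F+1)^{-L}\,e^{-(j_{l+1}-j_l+1)/\tau_l}\Big\rceil
$$

members. This number depends only on the signature of $D$.

Starting at level $L+1$, keep $b'_l$ members of each selected class. The resulting set is regular, and all its yields equal $j_1$. Moreover,

$$
\tau_l\ln(b_l/b'_l)\le j_{l+1}-j_l+1+\tau_+L\ln(F+1).
$$

Sum over $l$ and use $j_{L+1}\le\hat Y+1$. ∎

### 5.3 Including consecutive frames

Each selection uses up domains at several levels, and the policy influences which levels run out first. We therefore adjust the tolerance vector after every frame, giving more weight to the levels that are closest to running out.

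**Lemma 7.** *For every $0<\alpha_-<\alpha_+$ and $\epsilon\in(0,1)$ there is a $\Delta_0$ with the following property. Let $\Delta\ge\Delta_0$, and take a regular set for which every $\alpha_l:=\ln w_l/\Delta$ lies in $[\alpha_-,\alpha_+]$. Put $u=\mathcal V(\alpha)+\epsilon$. For every policy and bounded stopping time $t_0$, there are a stopping time $t_1>t_0$ and an instance $v$ of the set, determined at time $t_1$, such that*

$$
\mathbb E\big[y_v(t_1)-y_v(t_0)-u(t_1-t_0)\mid\text{history at }t_0\big]\le-\Delta .
$$

*The duration $t_1-t_0$ has a deterministic bound that does not depend on $t_0$.*

*Proof.* **Constants.** Put $\xi=\epsilon/(2+2\alpha_+)$, $\tau_-=\xi$ and $\tau_+=\xi+(1+\xi)/\alpha_-$. Let

$$
E_F=L+1+\tau_+L^2\ln(F+1)+\tau_+\ln(2/\lambda_L),
$$

and choose $F$ with $E_F+2\le\epsilon(F+1)/2$. Put $Q=1+(F+E_F)/(\tau_-\alpha_-)$ and $\eta=1/(2Q^2)$. Take $b_0\ge2$ large enough for Lemma 5 and for $\sum_{b\ge b_0}e^{-\lambda_Lb/8}\le\xi/4$. None of these constants depends on $\Delta$, and neither do the $O(1)$ terms below.

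**The tolerance vector.** We maintain a regular set of *survivors*, initially the whole set. Write $\tilde b_l$ for its branching and $\tilde w_l=\tilde b_l\cdots\tilde b_L$. Define

$$
s_l=\frac{\ln(w_l/\tilde w_l)}{\alpha_l},\qquad
J=\{1\}\cup\{l\ge2:\tilde b_{l-1}>1\},\qquad
\Phi=\frac1\eta\ln\sum_{l\in J}e^{\eta s_l}.
$$

The score $s_l$ starts at 0, and it equals $\Delta$ when a single level-$l$ domain remains. Let $\mu_l=e^{\eta(s_l-\Phi)}$ for $l\in J$ and $\mu_l=0$ otherwise, so that $\sum_l\mu_l=1$. Set

$$
\tau_l=\xi+(1+\xi)\sum_{j\le l}\frac{\mu_j}{\alpha_j}. \tag{10}
$$

This is a tolerance vector in $[\tau_-,\tau_+]^L$. It has $\tau_l=\tau_{l+1}$ whenever $l<L$ and $\tilde b_l=1$. Summation by parts gives

$$
\sum_l\tau_l(\alpha_l-\alpha_{l+1})=\xi\alpha_1+1+\xi\le1+\epsilon/2.
$$

Thus $\tau/(1+\epsilon/2)$ is feasible in (5). By (3), (4) and $\mathcal V\le1$,

$$
\Psi_F(\tau)\le(F+1)\big(\mathcal V(\alpha)+\epsilon/2\big). \tag{11}
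$$

**A round.** Repeat the following steps.

1. If $\tilde b_L<2b_0/\lambda_L$, stop.
2. For each $l<L$ with $1<\tilde b_l<b_0$, prune the survivors so that $\tilde b_l=1$. Then compute $\tau$ from (10).
3. Observe one tick. Keep $\lceil\lambda_L\tilde b_L/2\rceil$ of the survivors' racks that fail in it. If there are too few, leave the survivors unchanged and *abort*.
4. All survivors are now in the restart state. Observe one frame and keep the subset given by Lemma 6.

Let $t_1$ be the time at which we stop or abort, and let $v$ be any survivor at that time. For large $\Delta$, at least one tick is observed. The number of racks strictly decreases in every completed round, which bounds $t_1-t_0$.

By the Chernoff bound, a round that begins with $b$ racks aborts with probability at most $e^{-\lambda_Lb/8}$. Each value of $b$ occurs at most once. The total probability of aborting is therefore at most $\xi/4$.

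**The effect of a round.** In a completed round, let $I_l\ge0$ be the decrease of $\ln\tilde b_l$ over steps 3 and 4. Step 3 contributes at most $\ln(2/\lambda_L)$ to $I_L$. Lemma 6 then gives

$$
Y_*+\sum_l\tau_lI_l\le\hat Y+E_F. \tag{12}
$$

The score $s_l$ increases by $d_l=\alpha_l^{-1}\sum_{j\ge l}I_j$, and (12) shows that $d_l\le Q$. Removing indices from $J$ can only lower $\Phi$. Using $e^x\le1+x+x^2$ on $[0,1]$, the new value $\Phi'$ satisfies

$$
\Phi'-\Phi\le\frac1\eta\ln\sum_l\mu_le^{\eta d_l}\le\sum_l\mu_ld_l+\frac12 .
$$

By (10), $(1+\xi)\sum_l\mu_ld_l=\sum_l(\tau_l-\xi)I_l$. Hence

$$
Y_*+(1+\xi)(\Phi'-\Phi)\le\hat Y+E_F+1 .
$$

Lemma 5 applies in step 4. Together with (11) and the choice of $F$, it bounds the conditional expectation of the right side by $u(F+1)$.

**Summing over rounds.** Let $G$ be the sum of the yields $Y_*$ so far, and consider

$$
G-u(t-t_0)+(1+\xi)\Phi .
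$$

We have shown that steps 3 and 4 do not increase this quantity in expectation. An aborted tick decreases it. Each level is pruned at most once, so step 2 adds at most $2L\ln b_0/\alpha_-$ to it in total. Its initial value is $O(1)$. Optional stopping gives

$$
\mathbb E[G-u(t_1-t_0)]\le O(1)-(1+\xi)\,\mathbb E\Phi,
$$

with $G$ and $\Phi$ evaluated at $t_1$.

We always have $\Phi\ge0$. If we stop in step 1, take $l=\max J$. Then $\tilde w_l=\tilde b_L=O(1)$, so $\Phi\ge s_l\ge\Delta-O(1)$. Since $(1+\xi)(1-\xi/4)\ge1+\xi/2$, we obtain

$$
\mathbb E[G-u(t_1-t_0)]\le O(1)-(1+\xi/2)\Delta .
$$

Finally, $v$ begins every observed frame at a position no greater than $x_v(t_0)+G$. It processes at most $F+1$ units before its next observed frame or the end of the procedure. Therefore $y_v(t_1)\le y_v(t_0)+G+F+1$. This also holds if the first round aborts. The lemma follows for large $\Delta$. ∎

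### 5.4 Including the exchange of delays between stages

Put $\bar y_v=y_v+\frac B2\,\mathrm{stage}(v)$. If a channel joins $v$ and $v'$, in either direction, then (1) gives

$$
\bar y_{v'}(t)\le\bar y_v(t)+B/2 . \tag{13}
$$

*Proof of the upper bound in Theorem 1.* We may assume $\epsilon<1$. Let $u=\mathcal V(\alpha)+\epsilon$, and start at any instance $v_0$ at time $t_0=0$. Given $(v_i,t_i)$, apply Lemma 7 with $\Delta=B/2$ to a stage adjacent to that of $v_i$. This gives $(v_{i+1},t_{i+1})$.

By (13), moving from $v_i$ to $v_{i+1}$ at time $t_i$ adds at most $B/2$ to $\bar y$. Lemma 7 recovers this amount in expectation. Hence $\bar y_{v_i}(t_i)-ut_i$ is a supermartingale.

Stop it at the first $i$ with $t_i\ge t$. The overshoot $t_i-t$ is bounded and high-water marks never decrease, so $\mathbb E\min_vy_v(t)\le ut+O(1)$ as $t\to\infty$. Thus $U\le u$. ∎

## 6 Checkpointing for General Layered Topologies

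When racks are small on the exponential scale, the same argument applies to any layered topology and any placement. Let $\rho$ be the spectral radius of the adjacency matrix of the underlying undirected graph. Let $k$ be the largest number of instances in a rack, and write $\mathbf 1=(1,\dots,1)$.

**Theorem 2.** *Consider a sequence of layered topologies and placements with $B\to\infty$ and $\ln k=o(B)$. Suppose $\beta:=2\ln\rho/B$ stays in a compact subset of $(0,\infty)$. Then $U^*-\mathcal U(\mathbf 1/\beta)\to0$.*

*Proof.* **Lower bound.** Put $F=\lceil\sqrt B\rceil$ and $\theta=(1-2F/B)/\beta$, so that $\theta\ln\rho=B/2-F$. Use the frame policy of a rule attaining $\Psi_F(\theta\mathbf 1)$. With equal tolerances, $\mathbb E\,e^{-Y_{v,i}/\theta}=e^{-\Psi_F/\theta}$.

Unroll (6) as in Proposition 4. There are at most $2^m$ choices for the steps at which a path hops. With $N$ instances there are at most $N\rho^h$ walks of length $h$. Summing over paths gives

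$$
\mathbb E\,e^{-\min_vx_v^m/\theta}\le N2^m\max_h\ \rho^h\,e^{-((h-n)B/2+(m-h)\Psi_F)/\theta}\le N2^me^{(nB/2-m\Psi_F)/\theta}.
$$

Hence $U\ge(\Psi_F-\theta\ln2)/(F+\delta)$. By (3) and (4), this is at least $\mathcal U(\mathbf 1/\beta)-o(1)$.

**Upper bound.** Fix $\epsilon\in(0,1)$ and put $\beta'=\beta/(1+\epsilon)$. Monotonicity gives $\mathcal V(\beta'\mathbf 1)=\mathcal U(\mathbf 1/\beta')$. By (4),

$$
u:=\mathcal V(\beta'\mathbf 1)+\epsilon\le\mathcal U(\mathbf 1/\beta)+2\epsilon.
$$

Let $\phi>0$ be the Perron eigenvector, and let $H=1+2\ln\rho$. An instance $v$ has at most $\rho^2$ neighbors, and their $\phi$-values sum to $\rho\phi_v$. For some $d$, the $d$ largest of these values are therefore all at least $\rho\phi_v/(dH)$. Otherwise, summing the harmonic series would give a total below $\rho\phi_v$.

Among those $d$ neighbors choose $d'\ge d/k$ in distinct racks. They form a regular set with branching $(1,\dots,1,d')$. Apply Lemma 7 to it with $\Delta=\ln d'/\beta'$. If $\Delta<\Delta_0$, instead choose any member and wait one tick. In both cases the expectation in Lemma 7 is at most $-\Delta+\Delta_0+1$.

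Construct $(v_i,t_i)$ by repeating this step. By (13), the expected change in $\bar y_{v_i}(t_i)-ut_i-(\ln\phi_{v_i})/\beta'$ is at most

$$
\frac B2-\frac{\ln(d/k)}{\beta'}+\Delta_0+1+\frac{\ln(dH/\rho)}{\beta'}
=-\frac{\epsilon B}2+\frac{\ln(kH)}{\beta'}+\Delta_0+1 .
$$

This is eventually negative. Optional stopping, as in Section 5.4, gives $U\le u$. ∎

## 7 Optimization of Utilization

### 7.1 With rare failures

Theorems 1 and 2 hold for arbitrary fixed failure probabilities. We now evaluate their limiting function $\mathcal U$ when failures are rare. Put $c_0=0$ and $\gamma_l=c_l-c_{l-1}$, and define

$$
g_l(x)=\lambda_l\tau_l\big(e^{x/\tau_l}-1\big),\qquad
\Omega_l(T)=\frac1T\Big(\gamma_l+\int_0^Tg_l(x)\,dx\Big).
$$

The minimizer of $\Omega_l$ solves $Tg_l(T)-\int_0^Tg_l=\gamma_l$. This gives

$$
T_l^*=\tau_l\Big(1+\mathrm W\Big(\frac{\gamma_l/(\lambda_l\tau_l^2)-1}{e}\Big)\Big),\qquad
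\Omega_l^*:=\Omega_l(T_l^*)=g_l(T_l^*), \tag{14}
$$

where $\mathrm W$ denotes the principal branch of Lambert's function.

**Theorem 3.** *Fix $c_l$, $r_l$, numbers $\bar\lambda_l>0$ and a tolerance vector $\bar\tau$. Fix also numbers $\bar T_l>0$ such that every $\bar T_{l+1}/\bar T_l$ is an integer. Put $\lambda_l=\sigma^2\bar\lambda_l$, $\tau_l=\bar\tau_l/\sigma$ and $T_l=\bar T_l/\sigma$. As $\sigma\to0$,*

$$
\sum_l\Omega_l^*-o(\sigma)\ \le\ 1-\mathcal U(\tau)\ \le\ \sum_l\Omega_l(T_l)+o(\sigma).
$$

Both sums are proportional to $\sigma$. The bounds agree to first order if the $T_l^*$ have integer ratios and we take $T_l=T_l^*$. If the $T_l^*$ are merely nondecreasing, rounding each $\sigma T_l^*$ down to a power of two brings the bounds within a factor of 2.

*Proof.* **An expansion.** Let $Y$ depend on $F=O(1/\sigma)$ ticks, with $\max Y-\min Y=O(1/\sigma)$. Write $Y_0$ for its value without failures, and $Y_{l,t}$ for its value when the only failure has level $l$ and occurs at tick $t$. Then

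$$
\mathsf CY=Y_0-\sum_{l,t}g_l(Y_0-Y_{l,t})+O(\sigma^3F^2). \tag{15}
$$

To see this, put $q=\sigma^2F$ and expand each logarithm in (2) about $\omega_l=0$. The exponents are bounded, and two or more failures have probability $O(q^2)$. Each level thus contributes its sum in (15), with error $O(q^2/\sigma)$. The lower levels shift the arguments of $g_l$ by $O(q/\sigma)$. Since $g_l'=O(\sigma^2)$ in this range, the shift adds a further error $O(q^2/\sigma)$.

**Upper bound.** Round $T_1$ to an integer, preserving the ratios, and take $F=r_L+mT_L$ with $m$ fixed. Count time from the end of the first $r_L$ ticks. Schedule a checkpoint to finish at every multiple $t$ of $T_1$, at the highest level $l$ for which $T_l$ divides $t$. Process in all other ticks. Then $Y_0=mT_L(1-\sum_l\gamma_l/T_l)$.

A single level-$l$ failure at time $t$ loses $(t\bmod T_l)+O(1)$ units. The exceptions are the $O(1)$ ticks that lie in the initial restart, in a checkpoint, or within $r_L$ ticks before a checkpoint. Each exception contributes $O(\sigma)$ to (15). Therefore

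$$
\Psi_F\ge mT_L\Big(1-\sum_l\Omega_l(T_l)\Big)-O(\sigma),
$$

with constants depending on $m$. By (3),

$$
1-\mathcal U\le\sum_l\Omega_l(T_l)+\frac{r_L+1}{mT_L}+O(\sigma^2).
$$

Since $m$ is arbitrary, the bound follows.

**Lower bound.** Let $A_l$ be the work done since the latest checkpoint of level at least $l$, so that $A_l\le A_L=z-x$. Let $j$ be the number of ticks invested in an unfinished checkpoint. For fixed $\xi\in(0,1)$, define

$$
h_l(A)=\int_0^A\big(\Omega_l^*-g_l(a)\big)^+\,da,\qquad
Z=z+(1-\xi)\Big(j-\sum_lh_l(A_l)\Big).
$$

We have $0\le h_l(A)\le\min(\gamma_l,\Omega_l^*A)$. Hence $|Z-z|\le c_L$, and $Z\ge x$ for small $\sigma$. In particular, a reset does not increase $Z$.

For any other action, let $Z'$ be the value after the tick, and let $Z'_0$ be that value if there is no failure. Put $\tilde A_l=\min(A_l,T_l^*)$. A processing tick has

$$
Z'_0-Z\le1-(1-\xi)\sum_l\big(\Omega_l^*-g_l(\tilde A_l)\big)+O(\sigma^2).
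$$

Every other tick has $Z'_0-Z\le1-\xi$. For the final tick of a level-$l$ checkpoint, this holds because $j$ drops by $c_l-1$ while $\sum_ih_i$ drops by at most $c_l$.

A lone level-$l$ failure gives $Z'\le Z'_0-\tilde A_l+2c_L$. Several simultaneous failures give $Z'\le Z'_0+2c_L$. Applying (15) with $F=1$ to these upper bounds yields

$$
\mathsf CZ'\le Z'_0-\sum_lg_l(\tilde A_l)+O(\sigma^2).
$$

So for small $\sigma$, every state and action satisfy

$$
\mathsf CZ'\le Z+1-(1-\xi)\sum_l\Omega_l^*+O(\sigma^2).
$$

Now apply Lemma 1(c) one tick at a time. Since $Z=x$ at the start of a frame and $Z\ge x$ at its end, we get $\mathcal U\le1-(1-\xi)\sum_l\Omega_l^*+O(\sigma^2)$. As $\xi$ is arbitrary, the bound follows. ∎

### 7.2 Comparison to the classical intervals

As $\tau_l\to\infty$, (14) tends to $T_l^*=\sqrt{2\gamma_l/\lambda_l}$ and $\Omega_l^*=\sqrt{2\gamma_l\lambda_l}$. These are the expressions of Young [3] and, summed over levels, of Benoit et al. [7].

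When $\gamma_l\gg\lambda_l\tau_l^2$, (14) instead gives $T_l^*\sim\tau_l\ln(\gamma_l/(\lambda_l\tau_l^2))$. The interval then grows only logarithmically with the reliability of a domain. For example, take $\gamma_l=10$ seconds, one failure per domain in 100 days, and $\tau_l=100$ seconds. Formula (14) evaluates to about 12 minutes, while Young's formula gives about 3.7 hours.

### 7.3 Comparison between placements

With $\tau_0=0$, the constraint in (5) can be written as $\sum_l(\tau_l-\tau_{l-1})\alpha_l\le1$. Hence $\mathcal V$ is nonincreasing in every $\alpha_l$. In the limit of Theorem 1, packing each stage into fewer machines or racks never lowers the optimal utilization, although each failure then affects more of its instances.

## 8 Related Work

Young [3] and Daly [4] derived checkpoint intervals for one level. Moody et al. [5] modeled multi-level checkpointing, Di et al. [6] optimized two-level patterns, and Benoit et al. [7] obtained first-order optimal patterns for any number of levels. Jayasekara et al. developed utilization models for token-based stream checkpointing, first with one level [2] and then with several [1]. Our objective and our checkpoint and restart rules follow [1]. All these models roll the application back as a unit.

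Local recovery is an established technique. Gamell et al. [8] observed that the delays of separate local failures can mask one another in stencil computations. Clonos [9] recovers streaming operators from retained messages, and StreamGuard [10] checkpoints stream partitions independently with dynamically chosen periods. Our contribution is the limit on what such recovery can achieve in the model above.

The closest analytical work concerns fork-join networks with blocking. Baccelli and Konstantopoulos [11] bounded their cycle times using branching processes, and our sums over paths use the same first-moment idea. Martin [12] treated long tandem networks, and Xia et al. [13] studied general networks with stream processing as a motivation. For fixed buffers and light-tailed service, Zeng et al. [14] characterized the families whose throughput stays bounded away from zero. Heavy tails are treated in [15]. In these studies the service times are given. Here they are controlled by the checkpointing policy and correlated through the failure domains, and we determine the limiting optimum itself.

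Several tools come from other fields. The nested expression (2), the ordering of its parameters and the argument of Lemma 3 are familiar from the generalized random energy model [16], [17]. With equal tolerances, (2) is the risk-sensitive criterion of Howard and Matheson [18]. Replacing a large controlled population by one randomized player is the basic idea of mean-field control [19], which Lemma 5 applies level by level. The choice (10) uses exponential weights [21] in the manner of Blackwell's approachability argument [20].

## 9 Conclusion

We determined the asymptotically optimal utilization of multi-level checkpointing with local recovery and durable bounded channels. The result covers shuffle pipelines on a regular hierarchy of failure domains, and arbitrary layered topologies with small racks. Buffers logarithmic in the parallelism keep the utilization of a shuffle pipeline bounded away from zero at every depth. Neither random level selection nor central coordination improves on a deterministic local rule in the limit.

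Proposition 4 is a guarantee for finite systems, but the matching upper bound is asymptotic and we give no rate for it. Equation (3) makes $\mathcal U$ computable, though not efficiently. Replication, migration, and the combination of large domains with irregular topologies remain outside our results.
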